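# AN ELEMENTARY PROOF OF THE $n^{-1}$ RATE FOR A TWO-STEP JUMP-POINT ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the theorem of Gijbels, Hall and Kneip that a kernel diagnostic, followed by local least squares, locates a single jump in an otherwise smooth regression mean with error $O_p(n^{-1})$. The errors are independent and identically distributed, and the design is either regularly spaced or drawn from a positive Lipschitz density. For a bandwidth $h=cn^{-\alpha}$, $0<\alpha<1$, we need an error moment of order $\max\{2,1/(1-\alpha)\}$, slightly less than was assumed originally. If the errors have an exponential moment, it is enough that $h\to0$ and $nh/\log n\to\infty$. Markov's inequality replaces all strong approximation and Gaussian process theory. The least-squares step is settled by one exact identity, with no preliminary proof of consistency.

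*Key words and phrases:* Change point, diagnostic, kernel, law of large numbers, least squares, nonparametric regression.

## 1. Introduction

When a curve is observed with noise at $n$ points spread over an interval, the position of a jump cannot be recovered more accurately than the spacing of the points, which is of order $n^{-1}$. Gijbels, Hall and Kneip (1999), referred to below as GHK, proposed a simple way of reaching this accuracy. They find the jump roughly by maximizing the absolute value of a kernel derivative, and then fit a step function by least squares to the nearby data. Their main result, Theorem 2.2 of GHK, says that the error is $O_p(n^{-1})$ under smoothness and moment conditions recalled in Subsection 2.4.

The original proof is much less simple than the estimator. For the kernel step it approximates partial sums of the errors by Brownian motion and the empirical process of the design by a Brownian bridge, and then applies Fernique's inequality. For the least-squares step, which is presented in outline, it first restricts attention to splits near the true one and then expands the criterion in series. The argument is written for the simpler of two diagnostics.

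In the present paper we prove the whole theorem, for both diagnostics and both designs, using only the inequalities of Markov, Chebyshev and Kolmogorov and the strong law of large numbers. Two observations make this possible. First, the kernel step requires no rate. Once rescaled, the diagnostic has a peak of fixed height at the jump, so a uniform law of large numbers suffices, and one calculation covers the randomness of the errors and of the design together.

Secondly, the true split and any competitor cut the data into three blocks. The difference between their sums of squares, divided by the length of the middle block, is exactly a difference of two weighted squares of block-mean contrasts. If the middle block is long, the first square detects the jump and the second is negligible. This excludes all competitors at once, including those at the ends of the fitting window.

We know of no other proof of the full theorem, but several works are close in subject or method. For regularly spaced design, the rate $n^{-1}$ was obtained for other estimators by Loader (1996), with Gaussian errors, and by Müller and Song (1997). Least squares for a mean that is exactly a step function was studied by Yao and Au (1989) and by Bai (1994), who proves consistency and then the rate, using inequalities of Hájek–Rényi type. Verzelen *et al.* (2023) give sharp finite-sample bounds for a penalized criterion with light-tailed errors.

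The formula for the cost of merging two blocks is classical in analysis of variance. It underlies the clustering method of Ward (1963), and was applied to change points by Wang *et al.* (2020). The nearest precedent for our least-squares step is Tian *et al.* ((2026), Theorem 3.8 and Lemma C.18), who compare a candidate split with the true one through the merging costs of three blocks. These last two papers use sub-Gaussian errors and Huber's loss, respectively, and their error bounds carry a logarithmic factor. Tian *et al.* also keep the split away from the ends of the window. What we add is that, after normalization, the strong law gives a bounded index error directly, and that the one-line bound (3.8) deals with the ends under finite variance.

Our treatment of kernel sums follows the standard pattern of truncation, exponential bound and grid; see for example Hansen (2008). Truncating from above, at a level proportional to the deviation, is a device of Fuk and Nagaev (1971). No result from any of the papers cited is assumed.

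The estimator and the theorem are set out in Section 2, and the proof occupies Section 3.

## 2. Methodology

### 2.1 *Introduction and summary*

We observe
$$Y_i=g(X_i)+\epsilon_i,\qquad 1\le i\le n, \tag{2.1}$$
where $X_1\le\dots\le X_n$ lie in $\mathcal I=[0,1]$ and $g$ has one jump, at an unknown point $x_0\in(0,1)$. Subsections 2.2 and 2.3 recall the two stages of the GHK estimator, and Subsection 2.4 states the result.

### 2.2 *Diagnostic*

Let $K$ be a kernel vanishing outside $(-v,v)$, and let $h=h_n$ be a bandwidth. The diagnostic $D$ is either of the functions
$$D_1(x)=\frac1{nh^2}\sum_{i=1}^nK'\{(x-X_i)/h\}Y_i,\qquad
D_2(x)=\frac{\partial}{\partial x}\,\frac{\sum_iK\{(x-X_i)/h\}Y_i}{\sum_iK\{(x-X_i)/h\}}. \tag{2.2}$$
The pilot estimator $\tilde x_0^*$ maximizes $|D|$ on $\mathcal I_h=[vh,1-vh]$.

### 2.3 *Enhancement of the diagnostic*

The *window* is the set $\{i_1,\dots,i_2\}$ of indices $i$ with $|X_i-\tilde x_0^*|<2vh$. A *block* is a finite, nonempty set of consecutive integers. For a block $G$, write $|G|$ for its size, $\bar Y_G$ and $\bar\epsilon_G$ for averages over $G$, and $Q(G)=\sum_{i\in G}(Y_i-\bar Y_G)^2$. Let $\hat k$ minimize
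$$S(k)=Q(\{i_1,\dots,k\})+Q(\{k+1,\dots,i_2\}),\qquad i_1\le k<i_2, \tag{2.3}$$
and put $\hat x_0^*=\frac12(X_{\hat k}+X_{\hat k+1})$.

Any rule may be used to resolve ties at either stage. If the construction fails, because a denominator vanishes or the window has fewer than two elements, $\hat x_0^*$ may take any value. The proof shows that the probability of this tends to zero.

### 2.4 *Theoretical results*

We make the following assumptions, referred to as (C).

- The mean is $g(x)=g_1(x)+g_2(x)I(x>x_0)$, where $g_1$ and $g_2$ are Lipschitz on $\mathcal I$ and $\Delta=g_2(x_0)\ne0$.
- Either $X_i=(i+c_0)/n$ with $c_0\in[-1,0]$, in which case we put $f\equiv1$; or the $X_i$ are the order statistics of a random sample from a density $f$ on $\mathcal I$ that is Lipschitz and bounded away from zero there.
- The errors are independent and identically distributed with zero mean, and are independent of the design.
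- The kernel is nonnegative, vanishes outside $(-v,v)$, has a Lipschitz derivative on the real line, and satisfies $K(0)>0$.

**THEOREM 2.1.** *Assume* (C), *and let $D$ be $D_1$ or $D_2$. Suppose that either*

(a) *$h=cn^{-\alpha}$ with $c>0$ and $0<\alpha<1$, and $E|\epsilon_1|^\beta<\infty$ for $\beta=\max\{2,1/(1-\alpha)\}$; or*

(b) *$h\to0$, $nh/\log n\to\infty$, and the moment generating function of $\epsilon_1$ is finite near the origin.*

*Then*
$$\lim_{B\to\infty}\liminf_{n\to\infty}P(|\hat x_0^*-x_0|\le Bn^{-1})=1. \tag{2.4}$$

This contains Theorem 2.2 of GHK. Their conditions $(C_3)$ imply (C) and ask for a moment of order strictly greater than $\max\{2,1/(1-\alpha)\}$, so case (a) applies. Case (b) includes the smaller bandwidths that $(C_3)$ allows when there is an exponential moment. Their assumption that $K$ has a unique maximum at zero is not needed. Their separate theorem on the diagnostic used alone is neither used nor reproved here.

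## 3. Technical arguments

Below, $C_1,C_2,C_3$ are constants that do not depend on $n$, $x$ or $k$, and $n$ is taken sufficiently large. In both cases of the theorem we have $h\to0$, $nh/\log n\to\infty$ and $E\epsilon_1^2<\infty$.

### 3.1 *Two elementary facts*

If $E|\epsilon_1|^p<\infty$ for some $p>0$, then
$$\max_{1\le i\le M}|\epsilon_i|=o_p(M^{1/p})\quad\text{as }M\to\infty, \tag{3.1}$$
since $MP(|\epsilon_1|^p>\delta M)\le\delta^{-1}E\{|\epsilon_1|^pI(|\epsilon_1|^p>\delta M)\}\to0$ for each $\delta>0$.

The number $N(J)$ of design points in a nonrandom interval $J=J_n\subseteq\mathcal I$ is either constant or binomial. Its mean is within $1$ of $n\int_Jf$, and its variance is at most its mean. By Chebyshev's inequality,
$$N(J)=\{1+o_p(1)\}\,n\int_Jf\qquad\text{whenever }n\int_Jf\to\infty. \tag{3.2}$$

### 3.2 *Proof of Theorem* 2.1

For $L=K$ or $K'$, define
$$T_L(x)=(nh)^{-1}\sum_{i=1}^nL\{(x-X_i)/h\}Y_i,$$
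and let $U_L$ be the same quantity with every $Y_i$ replaced by $1$.

**Step 1.** *Bias contributions.* Uniformly in $x\in\mathcal I_h$,
$$ET_L(x)=\int_{-v}^vL(u)f(x-hu)g(x-hu)\,du+O\{(nh)^{-1}\}.$$
For stochastic design there is no remainder. For regular design $X_i\in[(i-1)/n,i/n]$, so $|\sum_i\phi(X_i)-n\int_0^1\phi|$ is at most the total variation of $\phi$. For $\phi(s)=L\{(x-s)/h\}g(s)$, that variation is bounded uniformly in $x$ and $h$.

The function $g_0(x)=g(x)-\Delta I(x>x_0)$ is Lipschitz. With $t=(x-x_0)/h$ we therefore have $f(x-hu)g(x-hu)=f(x)\{g_0(x)+\Delta I(u<t)\}+O(h)$ for $|u|\le v$. Hence, uniformly on $\mathcal I_h$,
$$ET_L(x)=f(x)\Big\{g_0(x)\int_{-\infty}^\infty L+\Delta\int_{-\infty}^tL\Big\}+o(1). \tag{3.3}$$

**Step 2.** *Stochastic contributions.* We show that
$$\sup_{x\in\mathcal I}|T_L(x)-ET_L(x)|=o_p(1). \tag{3.4}$$
By scaling we may suppose $|L|\le1$. The law of the process $T_L$ is unchanged if a stochastic design is left unordered. In this step, therefore, we take all the $X_i$ and $\epsilon_i$ to be independent.

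Fix $\delta>0$, and put $W_i=\sup|g|+|\epsilon_i|$ and $\lambda=4\log n/(\delta nh)$. Let $b=(1-\alpha)\delta nh/8$ in case (a), and $b=\infty$ in case (b). Then
$$P\Big(\max_{i\le n}W_i>b\Big)\to0\qquad\text{and}\qquad\rho:=\lambda E\{W_1^2e^{\lambda\min(W_1,b)}\}\to0. \tag{3.5}$$
In case (b) this holds because $\lambda\to0$. In case (a) the first assertion follows from (3.1) with $p=1/(1-\alpha)$, and the second from $\lambda e^{\lambda b}=\lambda n^{(1-\alpha)/2}\to0$.

Fix $x\in\mathcal I$ and a sign, and put $Z_i=\pm L\{(x-X_i)/h\}Y_i$ and $Z_i'=\min(Z_i,b)$. Then $Z_i'\le Z_i$ and $|Z_i'|\le W_iI(|x-X_i|<vh)$. Taylor's theorem gives $e^z\le1+z+z^2e^{\max(z,0)}$. So, with $p_i=P(|x-X_i|<vh)$,
$$Ee^{\lambda Z_i'}\le1+\lambda EZ_i+\lambda\rho p_i\le\exp(\lambda EZ_i+\lambda\rho p_i).$$
Since $\sum_ip_i\le C_1nh$, Markov's inequality yields
$$P\Big\{\sum_i(Z_i'-EZ_i)>\delta nh\Big\}\le\exp\{-\lambda nh(\delta-C_1\rho)\}\le n^{-3}$$
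as soon as $C_1\rho\le\delta/4$.

On the event $\max_iW_i\le b$ we have $Z_i'=Z_i$ for every $i$, $x$ and sign. Adding the last bound over both signs and the points $x=j/n^2$, $0\le j\le n^2$, and using (3.5), we see that $|T_L-ET_L|\le\delta$ at all these points with probability tending to one. Finally, $L$ is Lipschitz, so moving $x$ by at most $n^{-2}$ changes $T_L-ET_L$ by at most
$$C_2(nh)^{-2}\Big(n^{-1}\sum_iW_i+EW_1\Big)=o_p(1).$$
This proves (3.4).

**Step 3.** *Performance of diagnostic.* Steps 1 and 2 do not use $\Delta\neq0$, so they also apply to $U_L$, on taking $g\equiv1$ and $\epsilon_i\equiv0$. Put $\kappa=\int K>0$, and note that $\int K'=0$. Uniformly on $\mathcal I_h$,
$$T_{K'}=\Delta f(x)K(t)+o_p(1),\quad T_K=O_p(1),\quad U_{K'}=o_p(1),\quad U_K=\kappa f(x)+o_p(1).$$
Since $f$ is bounded away from zero, it follows that, again uniformly,
$$hD_1=T_{K'}=\Delta f(x)K(t)+o_p(1),\qquad hD_2=\frac{T_{K'}}{U_K}-\frac{T_KU_{K'}}{U_K^2}=\frac\Delta\kappa K(t)+o_p(1).$$
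Thus $h|D(x_0)|$ converges in probability to a positive constant, whereas the supremum of $h|D(x)|$ over $x\in\mathcal I_h$ with $|x-x_0|\ge vh$ is $o_p(1)$. Therefore
$$P(|\tilde x_0^*-x_0|<vh)\to1. \tag{3.6}$$

**Step 4.** *Performance of least squares.* Let $\tau$ be the number of design points not exceeding $x_0$, and put $M=\lceil7vf(x_0)nh\rceil$. On the event in (3.6), the window includes all design points within $vh$ of $x_0$ and none further than $3vh$ from it. By (3.2), the event
$$\mathcal E=\{\tau-i_1+1\ge M/8,\quad i_2-\tau\ge M/8,\quad i_2-i_1+1\le M\}$$
has probability tending to one. Let $m=m_n\le M/8$ be any sequence of integers tending to infinity.

Extend the errors to an independent and identically distributed sequence indexed by all the integers, independent of the design. Since $\tau$ depends only on the design, the sequence $(\epsilon_{\tau+j})_j$ has the same law as $(\epsilon_j)_j$. Define
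$$\eta_1=\sup|\bar\epsilon_G|,\qquad\eta_2=M^{-1}\max|G|\,\bar\epsilon_G^{\,2}. \tag{3.7}$$
The supremum is over blocks of size at least $m$ that end at $\tau$ or begin at $\tau+1$, and the maximum is over all blocks in $[\tau-M,\tau+M]$. Neither quantity involves the pilot estimator.

The strong law of large numbers gives $\eta_1=o_p(1)$. For $\eta_2$, write $|G|\bar\epsilon_G^{\,2}$ as a sum times an average:
$$M\eta_2\le\max_G\Big|\sum_{i\in G}\epsilon_i\Big|\cdot\max_{|i-\tau|\le M}|\epsilon_i|=O_p(M^{1/2})\,o_p(M^{1/2}). \tag{3.8}$$
Here the first factor is bounded by Kolmogorov's inequality, a block sum being a difference of two partial sums, and the second by (3.1) with $p=2$. Hence $\eta_2=o_p(1)$.

Suppose now that $\mathcal E$ occurs, and take any $k$ with $i_1\le k<i_2$ and $|k-\tau|\ge m$. Cutting the window after $\tau$ and after $k$ produces three blocks. Let $G_2$ be the middle one, $G_1$ the block separated from it by the cut at $\tau$, and $G_3$ the remaining one, and put $n_j=|G_j|$. Thus $G_1$ is the part of the window on one side of the jump, $G_2\cup G_3$ is the part on the other side, and
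$$S(k)=Q(G_1\cup G_2)+Q(G_3),\qquad S(\tau)=Q(G_1)+Q(G_2\cup G_3).$$
For adjacent blocks $G$ and $H$, the relation $Q(G)=\sum_{i\in G}Y_i^2-|G|\bar Y_G^2$ gives the merging formula
$$Q(G\cup H)=Q(G)+Q(H)+\frac{|G||H|}{|G|+|H|}(\bar Y_G-\bar Y_H)^2.$$
Applying it twice, we obtain the identity
$$\frac{S(k)-S(\tau)}{n_2}=\frac{n_1}{n_1+n_2}(\bar Y_{G_1}-\bar Y_{G_2})^2-\frac{n_3}{n_2+n_3}(\bar Y_{G_2}-\bar Y_{G_3})^2. \tag{3.9}$$

The window straddles $x_0$ and spans at most $4vh$. Within it, therefore, $g(X_i)=g(x_0)+\Delta I(i>\tau)+O(h)$. The blocks $G_1$ and $G_2$ both enter the definition of $\eta_1$, so
$$|\bar Y_{G_1}-\bar Y_{G_2}|\ge|\Delta|-C_3h-2\eta_1,\qquad|\bar Y_{G_2}-\bar Y_{G_3}|\le C_3h+\eta_1+|\bar\epsilon_{G_3}|.$$
On $\mathcal E$ we also have $n_1/(n_1+n_2)\ge1/8$ and $n_3\bar\epsilon_{G_3}^{\,2}/(n_2+n_3)\le8\eta_2$. Writing $z_+=\max(z,0)$, we deduce from (3.9) that
$$\frac{S(k)-S(\tau)}{n_2}\ge\tfrac18(|\Delta|-C_3h-2\eta_1)_+^2-2(C_3h+\eta_1)^2-16\eta_2.$$
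The right-hand side does not depend on $k$, and converges in probability to $\Delta^2/8>0$. Since $\tau$ is an admissible split on $\mathcal E$, it follows that
$$P(|\hat k-\tau|<m)\to1. \tag{3.10}$$

It remains to pass from indices to positions. On the event in (3.10), $\hat x_0^*$ lies in $[X_{\tau-m+1},X_{\tau+m}]$. Put $r=2m/\{nf(x_0)\}$, which is $O(h)$. By (3.2), each of $[x_0-r,x_0]$ and $(x_0,x_0+r]$ contains at least $m$ design points with probability tending to one. Hence $P(|\hat x_0^*-x_0|\le r)\to1$.

If (2.4) failed, there would be a sequence $B_n\to\infty$ for which $P(n|\hat x_0^*-x_0|>B_n)$ did not tend to zero. Taking $m=\lfloor\min\{f(x_0)B_n/2,\,M/8\}\rfloor$ gives $nr\le B_n$, a contradiction. This completes the proof. $\square$
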